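\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The sample complexity of causal distributionally robust risk evaluation with structural information}
\author{Claude}
\date{Autonomous unpublished manuscript}
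\maketitle

\begin{abstract}
We determine how accurately the worst-case expectation of a Lipschitz objective over a causal optimal transport ball can be estimated from $N$ sample paths. The process is $d$-dimensional, and its future depends on its past through an $r$-dimensional state. The state map is unknown within a class of entropy $m$, and the transition kernels are only assumed Lipschitz. For a ball of radius $\varepsilon$ and order $p\in\{1,2\}$, the minimax error is
\[
N^{-1/2}+\min\Big\{\varepsilon,\ (d\varepsilon^2/N)^{1/(r+2)}+(m\varepsilon^p/N)^{1/2}\Big\},
\]
up to powers of $\log N$ and a factor that is polynomial in the horizon for non-expansive state dynamics. Without structural information, $r$ is the dimension of the whole past, and no estimator avoids the curse of dimensionality. When an unknown recurrent network computes the state, neither $d$ nor the horizon appears in the exponent.
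\end{abstract}

\section{Introduction}

A decision-maker (DM) who distrusts a probability measure $\mu$ can replace the expected loss by its largest value over a neighborhood of $\mu$. When optimal transport (OT) defines the neighborhood, this value has a dual with one scalar variable \citep{blanchet2019,gao2023}. The dual integrands form a monotone family, so for a bounded loss the empirical measure gives an error of order $N^{-1/2}$ in any dimension.

For temporal data, OT admits perturbations that use future observations. Causal optimal transport (COT) excludes them \citep{lassalle2018,backhoff2017}. \citet{han2025} proved strong duality for risk evaluation over COT balls, and \citet{jiang2024} gave a dual in dynamic programming form. The statistical side is harder, because the causal value depends on conditional laws that the empirical measure does not recover \citep{pflug2016}. \citet{han2025} used the adapted empirical measure of \citet{backhoff2022}. With $T$ periods and $d\ge2$, his bounds are of order $N^{-1/(dT)}$ up to logarithms. They do not improve when the radius is small, or when the true law belongs to a structured class such as the recurrent networks of his experiments. He left this curse of dimensionality as an open problem.

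Better rates are known for related problems under a Markov assumption. \citet{backhoff2022} estimate the law at rate $N^{-1/(2d)}$ for $d\ge3$, and \citet{bartl2025} treat graphical models. Any analysis that passes through the Wasserstein error of an estimated law is limited by $N^{-1/d}$, the cost of learning one marginal. The closest upper bound to ours is that of \citet{park2024}. They obtain the exponent $1/(d+2)$ for multistage programs driven by an observed Markov chain whose transition density is bounded below. For stopping problems with a known, finitely valued state, \citet{wu2027} give nearly matching bounds for certifying the optimal value. These works do not address a transport budget or an unknown state map. To our knowledge, no minimax lower bound was available for COT risk evaluation.

This paper answers the question in both directions. Theorem \ref{thm:main} identifies the minimax error, up to logarithms, jointly in the sample size, the radius, the data dimension, the state dimension, and the entropy of the class of state maps. It has two consequences. First, under the Lipschitz kernel assumption of \citet{han2025}, the optimal error is
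\[
N^{-1/2}+\min\big\{\varepsilon,(\varepsilon^2/N)^{1/(d(T-1)+2)}\big\}.
\]
The curse therefore comes from the causality constraint itself, and it already affects a forward-start straddle. Second, structural information removes it. If a recurrent network with unknown weights computes a state of fixed dimension with non-expansive dynamics, then the number of paths required is polynomial in $d$, $T$, and the number of weights. The objective may be any Lipschitz function of the whole path, and no density is assumed.

The estimator learns causal perturbations on resampled trees and scores them on unused paths. Its ingredients have precedents. Resampling transitions from nearby states is the local bootstrap \citep{paparoditis2002}, cells with equal counts appear in \citet{gessaman1970}, and an unknown decoder with Lipschitz latent dynamics is a model from reinforcement learning \citep{song2024}. The main difficulty is to make the error scale with $\varepsilon$ when the budget controls the perturbation only on average. We absorb the sampling error into the transport penalty, in the spirit of offset complexities \citep{liang2015}, and let the multiplier decrease along the path so that these corrections telescope. The lower bound embeds an $\ell_1$-norm into the causal value and then applies the moment matching method of \citet{lepski1999} and \citet{cai2011}.

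Section \ref{sec:form} sets up the problem. Section \ref{sec:minimax} states the minimax rate and gives an example. Section \ref{sec:est} constructs the estimator, and Section \ref{sec:conc} lists what remains open. Proofs are in the Appendix.

\section{Problem formulation}\label{sec:form}

Let $T\ge2$, $d\ge1$, $\cX_t=[0,1]^d$, and $\cX=\cX_{1:T}$. Write $[k]=\{1,\dots,k\}$. Fix $q\in[1,\infty]$ and give $\R^d$ the norm $|v|=(d^{-1}\sum_j|v_j|^q)^{1/q}$, which is the maximum norm $|v|_\infty$ when $q=\infty$. With this scaling, $|v|\le|v|_\infty$ and every vector of signs has norm one. For $u=(u_1,\dots,u_t)$, put $\|u\|_p^p=\sum_{j\le t}|u_j|^p$. The objective belongs to
\[
\cF:=\{f:\cX\to\R:\ |f(x)-f(y)|\le\|x-y\|_1\}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change between lines.

A process $Y$ is \emph{causal} with respect to $X$ if $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$, for every $t$. Fix $p\in\{1,2\}$ and $\varepsilon\in(0,1]$. For $X\sim\mu$, the COT risk is
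\begin{equation}\label{eq:primal}
J(\varepsilon;\mu):=\sup\big\{\E f(Y):\ Y\in\cX\text{ is causal},\ \E\|X-Y\|_p^p\le\varepsilon^p\big\}.
\end{equation}
This is the primal problem of \citet{han2025} with budget $\varepsilon^p$. His experiments use $p=q=1$, up to scaling. The DM observes $N\ge2$ independent paths from $\mu$ and estimates $J(\varepsilon;\mu)$, possibly with additional randomization.

It is convenient to work with displacements $U=Y-X$. Extend $f$ to $\R^{d\times T}$ by clipping each coordinate to $[0,1]$, which preserves the Lipschitz bound. Define
\[
\ell_\lambda(x,u):=f(x+u)-f(x)-\lambda\|u\|_p^p,\qquad \Psi(\lambda):=\sup_U\E\,\ell_\lambda(X,U),
\]
where $U$ ranges over causal processes with values in $[-1,1]^{d\times T}$. We call $\Delta:=J(\varepsilon;\mu)-\E f(X)$ the robustness premium. The following duality is known \citep{jiang2024}; a short proof is included.

\begin{lemma}\label{lem:dual}
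We have $0\le\Delta\le T\varepsilon$ and $\Delta=\min_{\lambda\ge0}\{\lambda\varepsilon^p+\Psi(\lambda)\}$. The minimum is attained at some $\lambda^*\le T\varepsilon^{1-p}$.
\end{lemma}

\section{Minimax rates}\label{sec:minimax}

\subsection{Structural information}

The structural belief of the DM is that a few statistics of the past determine the law of the future.

\begin{assumption}\label{assum:state}
There are states $S_t\in[0,1]^r$, each a Borel function of $X_{1:t}$, with $S_T=0$. For every $t<T$, there is a kernel $\kappa_t$ from $[0,1]^r$ to $[0,1]^d\times[0,1]^r$ such that:
\begin{enumerate}
\item the conditional law of $(X_{t+1},S_{t+1})$ given $X_{1:t}$ is $\kappa_t(S_t)$;
\item for all $s,s'$, there is a coupling of $(\bar X,\bar S)\sim\kappa_t(s)$ and $(\bar X',\bar S')\sim\kappa_t(s')$ with
\[
\E|\bar X-\bar X'|\le L|s-s'|_\infty,\qquad \E|\bar S-\bar S'|_\infty\le\rho|s-s'|_\infty .
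\]
\end{enumerate}
\end{assumption}

Put $\Lambda:=1+L(1+\rho+\dots+\rho^{T-2})$. In the non-expansive case $\rho\le1$, we have $\Lambda\le1+LT$. A typical model is
\[
X_{t+1}=F_t(S_t,\xi_{t+1}),\qquad S_{t+1}=R(S_t,X_{t+1}),
\]
with noise $\xi_{t+1}$ independent of the past, and with both updates Lipschitz in $S_t$. The law of $X_1$, the laws of the noise, and the maps $F_t$ are all unknown.

The DM does not know the state either. She has a \emph{dictionary} $\Phi$, that is, a finite set of sequences $\phi=(\phi_t)_{t<T}$ of Borel maps $\phi_t:\cX_{1:t}\to[0,1]^r$. Its approximation error is
\begin{equation}\label{eq:alpha}
\alpha:=\min_{\phi\in\Phi}\max_{t<T}\E|S_t-\phi_t(X_{1:t})|_\infty .
\end{equation}
Infinite classes are handled by taking a net, as in Section \ref{sec:rnn}. For given $(r,L,\rho)$, let $\cV(\Phi)$ be the set of laws that satisfy Assumption \ref{assum:state} with $\alpha=0$. For $m\ge0$, define
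\[
\mathfrak R_N:=\sup_{f\in\cF}\ \sup_{\log|\Phi|\le m}\ \inf_{\hat J}\ \sup_{\mu\in\cV(\Phi)}\E\big|\hat J-J(\varepsilon;\mu)\big|
\]
and
\[
\mathrm{rate}(N):=\frac1{\sqrt N}+\min\Big\{\varepsilon,\ \Big(\frac{d\varepsilon^2}{N}\Big)^{\frac1{r+2}}+\Big(\frac{m\varepsilon^p}{N}\Big)^{\frac12}\Big\}.
\]

\begin{theorem}\label{thm:main}
Suppose $0<\varepsilon\le2^{-11}$, $1\le r\le d(T-1)$, $L\ge17$, and $\rho\ge1$. Then
\[
\frac{c}{\log^{3/2}(3N)}\,\mathrm{rate}(N)\ \le\ \mathfrak R_N\ \le\ C\Lambda T^4\log^{1/2}(3N)\,\mathrm{rate}(N).
\]
The upper bound holds for all $\varepsilon\in(0,1]$, $r\ge1$, and $L,\rho\ge0$.
\end{theorem}

Since $c$ and $C$ are absolute, $\varepsilon$, $d$, $r$, and $m$ may all vary with $N$. Apart from logarithms and the factor $\Lambda T^4$, an accuracy $\tau\ll\varepsilon$ requires
\[
N\approx\frac1{\tau^2}\Big(1+\frac{d\varepsilon^2}{\tau^r}+m\varepsilon^p\Big)
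\]
paths. The three terms pay for the nominal risk, the transition kernels, and the state map. The data dimension enters linearly, and the cost of not knowing the state is additive. On the other hand, if $N\le d\varepsilon^{-r}$ and $T$ is fixed, no estimator improves on the worst-case error of the non-robust sample mean by more than a logarithmic factor.

Taking the whole past as the state recovers the setting of \citet{backhoff2022} and \citet{han2025}. Let $\cV_L$ be the set of laws whose kernels $x_{1:t}\mapsto\mu(dx_{t+1}|x_{1:t})$ are $L$-Lipschitz in the Wasserstein-1 distance, with maximum norms on both sides.

\begin{corollary}\label{cor:lip}
Fix $d$, $T$, and $L\ge17$. For $0<\varepsilon\le2^{-11}$, the minimax risk over $\cV_L$ for the hardest $f\in\cF$ is
\[
N^{-1/2}+\min\big\{\varepsilon,\ (\varepsilon^2/N)^{1/(d(T-1)+2)}\big\},
\]
up to powers of $\log(3N)$ and constants depending on $(d,T,L)$. For $p=2$, the second term is already necessary for the objective \eqref{eq:straddle} below.
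\end{corollary}

At a fixed radius, the exponent obtained from the adapted empirical measure is thus optimal for $d\le2$ and suboptimal for $d\ge3$.

\subsection{A concise example}\label{sec:example}

Let $p=2$, write $\bar v$ for the average of the coordinates of $v$, and let $\one=(1,\dots,1)$. Consider a forward-start straddle on the equally weighted portfolio,
\begin{equation}\label{eq:straddle}
f(y)=|\bar y_T-\bar y_{T-1}|.
\end{equation}
Put $a=\varepsilon/\sqrt8$. Suppose $X_{T-1}\in[3a,1-3a]^d$ and $X_T=X_{T-1}+a\xi\one$, where $\xi\in\{\pm1\}$ has conditional mean $\theta=\theta(X_{1:T-1})$. We claim that
\begin{equation}\label{eq:straddle-value}
J(\varepsilon;\mu)=4a+a\,\E|\theta|.
\end{equation}
This value is attained by $U_T=-U_{T-1}=2a\operatorname{sign}(\theta)\one$, where $\operatorname{sign}(0)=1$. For the reverse inequality, take $\lambda=1/(4a)$ and $v=-\bar U_{T-1}$. Maximizing over $U_T$ gives
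\[
f(X+U)-\lambda\|U\|_2^2\le|a\xi+v|-v^2/(4a)+a.
\]
By causality, the mean of $|a\xi+v|$ given $(X_{1:T-1},v)$ is at most $\max\{a,|v|\}+a|\theta|$. Since $\max\{a,|v|\}-v^2/(4a)\le a$ and $\lambda\varepsilon^2=2a$, the claim follows.

Without causality, the perturbation follows the sign of $\xi$, and the value is $5a$ for every $\theta$. With causality, the value measures how predictable the last return is. The DM must then estimate the $L^1$-norm of a regression function of the past, which explains the second term of the rate.

\section{Sample complexity and estimation}\label{sec:est}

Fix a dictionary with $\log|\Phi|\le m$ and define
\begin{equation}\label{eq:par}
A:=dT\log(3N),\quad h:=\Big(\frac{A\varepsilon^2}{N}\Big)^{\frac1{r+2}},\quad \delta:=h+\sqrt{\frac{m\varepsilon^p+\log(3NT)}{N}},\quad \eta:=\frac{12\delta}{\varepsilon^p}.
\end{equation}
The estimator is $\hat J:=N^{-1}\sum_{i=1}^Nf(X^i)+\hat\Delta$. If $12\delta>\varepsilon$, set $\hat\Delta=0$. Otherwise, construct $\hat\Delta$ as follows. The construction does not use $L$, $\rho$, or $\alpha$.

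\subsection{Balanced resampling trees}

Put $b=\lfloor1/h\rfloor$, $M=b^r$, and $n=\lfloor N/(2M)\rfloor$. Use the first $Mn$ paths for training and the others for validation. Divide $[0,1]^r$ into $M$ cubes of side $1/b$. Number them $0,\dots,M-1$ in snake order, so that consecutive cubes share a face.

Fix $\phi\in\Phi$ and $t<T$. The \emph{key} of a path at time $t$ is the number of the cube containing $\phi_t(X_{1:t})$, plus a uniform variable on $[0,1]$. These uniform variables are independent of each other and of all paths. Cut $[0,M]$ into $M$ right-closed intervals at the training keys of ranks $n,2n,\dots,(M-1)n$. The \emph{label} $Z_t\in[M]$ of any path is the index of the interval containing its key. Set $Z_T=1$. Almost surely, each set
\[
I_t(z):=\{i\le Mn:\ Z_t^i=z\},\qquad t<T,\ z\in[M],
\]
has exactly $n$ elements.

Let $\bU=(N^{-1}\mathbb Z\cap[-1,1])^d$. Starting from $\hat Q_T^\lambda(x,1;u)=\ell_\lambda(x,u)$, define backward in time
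\begin{equation}\label{eq:dp}
\begin{aligned}
\hat V_t^\lambda(x_{1:t},z;u_{1:t-1})&:=\max_{u_t\in\bU}\hat Q_t^\lambda(x_{1:t},z;u_{1:t}),\\
\hat Q_t^\lambda(x_{1:t},z;u_{1:t})&:=\frac1n\sum_{i\in I_t(z)}\hat V_{t+1}^\lambda\big((x_{1:t},X_{t+1}^i),Z_{t+1}^i;u_{1:t}\big).
\end{aligned}
\end{equation}
The labels only decide which observations may follow a given history. The observations themselves are not quantized.

\medskip
\noindent\textbf{Algorithm 1.} Let $\cL=\{\eta,2\eta,\dots,TN\eta\}$.
\begin{enumerate}
\item For each $(\phi,\lambda)\in\Phi\times\cL$, define a causal displacement $\hat U=\hat U^{\phi,\lambda}$ of a new path $X$ by
\[
\hat U_t\in\operatorname*{arg\,max}_{u_t\in\bU}\hat Q_t^{\lambda_t}(X_{1:t},Z_t;\hat U_{1:t-1},u_t),\qquad \lambda_t:=\lambda+2T(T-t+1)\eta .
\]
Break ties by a fixed order on $\bU$.
\item Let $\hat\Psi(\phi,\lambda)$ be the average of $\ell_\lambda(X,\hat U^{\phi,\lambda})$ over the validation paths.
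\item Let $\hat\Delta$ be the projection onto $[0,T\varepsilon]$ of $\ \min_{\lambda\in\cL}\{\lambda\varepsilon^p+\max_{\phi\in\Phi}\hat\Psi(\phi,\lambda)\}$.
\end{enumerate}

A wrong state map gives a wrong tree, but it still gives a causal displacement. Its validated score therefore cannot be much too large. This is why the algorithm can maximize over $\Phi$ without identifying the state.

\subsection{Finite sample guarantee}

\begin{theorem}\label{thm:upper}
Let $f\in\cF$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item For every law $\mu$ on $\cX$, we have $\p(\hat\Delta\le\Delta+14T\delta)\ge1-1/N$.
\item Under Assumption \ref{assum:state},
\[
\E|\hat\Delta-\Delta|\le\min\{T\varepsilon,\ C\Lambda T^3(\delta+\alpha)\}.
\]
The same bound holds for $\E|\hat J-J(\varepsilon;\mu)|$ after adding $T/\sqrt N$.
\end{enumerate}
\end{theorem}

The first statement needs no structural belief. As a result, the DM can try several beliefs at once, including different state dimensions.

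\begin{corollary}\label{cor:adapt}
Consider at most $\sqrt N$ pairs $(r_k,\Phi_k)$, with estimators $\hat\Delta_k$ and levels $\delta_k$. Let $\tilde\Delta=\max_k(\hat\Delta_k-14T\delta_k)^+$. Then
\[
\E|\tilde\Delta-\Delta|\le C\Lambda_kT^3(\delta_k+\alpha_k)
\]
for every $k$ such that Assumption \ref{assum:state} holds in dimension $r_k$, where $\Lambda_k$ and $\alpha_k$ are the corresponding constants.
\end{corollary}

\subsection{Recurrent neural networks}\label{sec:rnn}

Let $R_w:[0,1]^r\times[0,1]^d\to[0,1]^r$ be a given recurrent cell with weights $w\in[-1,1]^P$. Suppose that, for some $B\ge2$,
\[
|R_w(s,x)-R_{w'}(s',x)|_\infty\le B\big(|w-w'|_\infty+|s-s'|_\infty\big).
\]

\begin{corollary}\label{cor:rnn}
Suppose Assumption \ref{assum:state} holds with $S_0=0$ and $S_t=R_w(S_{t-1},X_t)$ for $t<T$, where $w$ is unknown. Then, for a dictionary that does not depend on $\mu$,
\[
\E|\hat J-J(\varepsilon;\mu)|\le C\Lambda T^3\bigg[\Big(\frac{dT\varepsilon^2\log(3N)}{N}\Big)^{\frac1{r+2}}+\sqrt{\frac{P\varepsilon^p\log(3NB^T)+\log(3NT)}{N}}\bigg].
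\]
\end{corollary}

For instance, a single predictive factor gives the exponent $1/3$ for any number of assets and periods.

\section{Conclusion}\label{sec:conc}

The exponent in causal risk evaluation is set by the dimension of the information that predicts the future. Several questions remain. The logarithmic factors and the power of $T$ in Theorem \ref{thm:main} do not match. Our guarantees are statistical: for a general objective, the recursion \eqref{eq:dp} takes time exponential in $dT$, and Algorithm 1 runs over the whole dictionary. We assume independent paths, whereas financial data often form one trajectory. Finally, we place structure on the true law only. If the alternative measures are restricted as well, as in the structural COT problem of \citet{han2025}, the value is a different functional, whose minimax rate we have not determined.

\appendix

\section{Proofs of Sections \ref{sec:form} and \ref{sec:minimax}}

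\begin{proof}[Proof of Lemma \ref{lem:dual}]
Clipping $X+U$ to $\cX$ preserves causality and does not increase the cost. Hence $\Delta=D(\varepsilon^p)$, where
\begin{equation}\label{eq:disp}
D(\beta):=\sup\big\{\E[f(X+U)-f(X)]:\ U\in[-1,1]^{d\times T}\text{ causal},\ \E\|U\|_p^p\le\beta\big\}.
\end{equation}
The choice $U=0$ gives $\Delta\ge0$ and $\Psi\ge0$. Jensen's inequality gives $\Delta\le T\varepsilon$. The function $D$ is finite and nondecreasing. It is concave because two displacements can be mixed with an independent coin. Let $\lambda^*\ge0$ be a supergradient at $\varepsilon^p$. Then $\lambda^*\varepsilon^p+\Psi(\lambda^*)\le\Delta$, which also gives $\lambda^*\varepsilon^p\le T\varepsilon$. The inequality $\Delta\le\lambda\varepsilon^p+\Psi(\lambda)$ holds for every $\lambda\ge0$ by definition.
\end{proof}

\subsection{Two lemmas for the lower bound}

We use the following consequence of Bernstein's theorem on the polynomial approximation of $|x|$; see \citet{lepski1999} and \citet[Lemma 1]{cai2011}. There is $c_0>0$ such that, for every $l\ge1$, some probability measures $\pi_0,\pi_1$ on $[-1,1]$ satisfy
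\begin{equation}\label{eq:moments}
\int x^j\,d\pi_0=\int x^j\,d\pi_1\quad(j\le l),\qquad \int|x|\,d\pi_1-\int|x|\,d\pi_0\ge\frac{c_0}{l}.
\end{equation}
By Carath\'eodory's theorem, each can be taken to have at most $l+2$ atoms. The next lemma is the standard moment matching argument, in the form we need.

\begin{lemma}\label{lem:l1}
Let $K\in\mathbb N$ and $w,\vartheta\in(0,1]$ satisfy $Nw\vartheta^2\le K$. For $\theta\in[-\vartheta,\vartheta]^K$, let $P_\theta$ give mass $w(1+\xi\theta_i)/(2K)$ to each $(i,\xi)\in[K]\times\{\pm1\}$ and mass $1-w$ to an extra point $*$. Put $F(\theta)=K^{-1}\sum_i|\theta_i|$. There is a set $\Theta\subset[-\vartheta,\vartheta]$ with $|\Theta|\le C\log(3N)$ such that every estimator based on $N$ draws from $P_\theta$ satisfies
\[
\max_{\theta\in\Theta^K}\E_\theta|\hat F-F(\theta)|\ge\frac{c\,\vartheta}{\log(3N)}.
\]
\end{lemma}

\begin{proof}
Let $K'=\min\{K,N\}$ and $\gamma=Nw\vartheta^2/K$, so that $\gamma\le1$ and $K\gamma\le K'$. Take $l=\lceil2\log_2(8K')\rceil$ in \eqref{eq:moments}. Consider the two priors under which the $\theta_i/\vartheta$ are independent with law $\pi_0$, respectively $\pi_1$.

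Condition on which draws fall in each cell $i$; the law of this allocation does not depend on $\theta$. Under either prior, signs in different cells are independent. If cell $i$ has $n_i$ draws, its signs have density $\sum_{E\subset[n_i]}\E[\theta_i^{|E|}]\prod_{k\in E}\xi_k$ with respect to the uniform law. By Parseval's identity, the two densities are at total variation distance at most $(\sum_{j>l}\binom{n_i}{j}\vartheta^{2j})^{1/2}$. Also $\E\binom{n_i}{j}\le(Nw/K)^j/j!$. The distance between the two laws of the whole sample is therefore at most
\[
K\Big(\sum_{j>l}\gamma^j/j!\Big)^{1/2}\le K\gamma\,2^{-l/2}\le\frac18.
\]

The prior means of $F$ differ by some $g\ge c_0\vartheta/l$, and the prior variances are at most $\vartheta^2/K$. If $K'$ is at least an absolute constant $K_0\ge1$, Chebyshev's inequality puts $F$ within $g/4$ of its prior mean with probability at least $7/8$. Test between the priors by comparing $\hat F$ with the midpoint of the means. The two error probabilities sum to at least $7/8$. Hence the two probabilities of $|\hat F-F|\ge g/4$ sum to at least $5/8$, and the risk is at least $g/16$.

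If $K'<K_0$, compare $\theta\equiv0$ with $\theta\equiv\vartheta/(2\sqrt{K_0})$. The relative entropy of the second sample law with respect to the first is at most $Nw\vartheta^2/(4K_0)\le1/4$. Le Cam's two-point bound gives a risk of at least $c\vartheta$.
\end{proof}

We next build an objective that forces the perturbation to make order $d$ predictions at once. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$. A greedy choice therefore gives at least $\max\{2,e^{d/8}\}$ sign vectors, any two of which differ in at least $d/4$ coordinates. Their pairwise distances in $|\cdot|$ are at least $1/2$.

Fix an integer $1\le k\le\max\{1,\lfloor d/6\rfloor\}$. Among these vectors, choose distinct $v_\sigma$ for $\sigma\in\{\pm1\}^k$. Also choose distinct $e_{j,\xi}$ for $(j,\xi)\in[k]\times\{\pm1\}$; the two families may overlap. Let $o=\frac12\one$ and $0<a\le2^{-10}$. Define
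\begin{equation}\label{eq:hardf}
\begin{gathered}
G(y)=\frac{y_T-o}{16}-(y_{T-1}-o),\qquad H_{j,\xi,\sigma}=\frac a{32}(3+\xi\sigma_j)\in\Big\{\frac a{16},\frac a8\Big\},\\
f(y)=\max_{j,\xi,\sigma}\big(H_{j,\xi,\sigma}-|G(y)-8ae_{j,\xi}-av_\sigma|\big)^+.
\end{gathered}
\end{equation}
Then $f\in\cF$. Put $\gamma_1=1$ and $\gamma_2=256/257$.

\begin{lemma}\label{lem:value}
Suppose $|X_{T-1}-o|_\infty\le1/64$. Let $E$ be an event of probability $w$ and let $\theta\in[-1,1]^k$ be a random vector, both determined by $X_{1:T-1}$. Suppose $G(X)=0$ outside $E$. On $E$, suppose that $G(X)=8ae_{j,\xi}$ with conditional probability $(1+\xi\theta_j)/(2k)$ given $X_{1:T-1}$. If $\varepsilon^p=w\gamma_pa^p$, then the objective \eqref{eq:hardf} has
\[
J(\varepsilon;\mu)=\frac a{32}\,\E\Big[1_E\Big(3+\frac1k\sum_{j=1}^k|\theta_j|\Big)\Big].
\]
\end{lemma}

\begin{proof}
On $E$, take $\sigma_j=\operatorname{sign}(\theta_j)$, $U_{T-1}=-\gamma_pav_\sigma$, and $U_T=16(1-\gamma_p)av_\sigma$. Let all other displacements vanish. On $E$, this shifts $G$ by $av_\sigma$ at cost $\gamma_pa^p$. The path stays in $\cX$ because $|X_T-o|_\infty\le3/8$. Averaging $H_{j,\xi,\sigma}$ shows that $J$ is at least the stated value.

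Conversely, let $Y=X+U$ be feasible. Let $v_{\hat\sigma}$ be a nearest point to $-U_{T-1}/a$ among the $v_\sigma$, and put $\lambda=a^{1-p}/(16\gamma_p)$. Writing $(j,\xi)$ for the realized pair on $E$, we claim that
\begin{equation}\label{eq:pointwise}
f(Y)-\lambda\|U\|_p^p\le1_E\,(H_{j,\xi,\hat\sigma}-a/16).
\end{equation}
The right-hand side is nonnegative. Put $z=U_T/16-U_{T-1}$. The triangle inequality, together with Cauchy--Schwarz if $p=2$, gives $\|U\|_p^p\ge\gamma_p|z|^p$. Thus
\[
\lambda\|U\|_p^p\ge\frac a{16}\max\{|z|/a,\ |U_T|/a\}^p.
\]
Since $f\le a/8$, it remains to treat the case $|z|<2a$, $|U_T|<2a$, and $f(Y)>0$.

Let $(j',\xi',\sigma')$ attain the maximum defining $f(Y)$. Then
\[
\tau:=|G(X)+z-8ae_{j',\xi'}-av_{\sigma'}|<a/8,
\]
so $|G(X)-8ae_{j',\xi'}|<4a$. This forces $E$ to occur and $(j',\xi')=(j,\xi)$. Next, $|U_{T-1}+av_{\sigma'}|\le\tau+|U_T|/16<a/4$, which forces $\sigma'=\hat\sigma$. Finally, $(|z|/a)^p\ge1-2\tau/a$. The left-hand side of \eqref{eq:pointwise} is therefore at most $H_{j,\xi,\hat\sigma}-\tau-a/16+\tau/8$, which proves the claim.

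By causality, $\hat\sigma$ and $(j,\xi)$ are conditionally independent given $X_{1:T-1}$. Take expectations in \eqref{eq:pointwise}, use $\theta_j\hat\sigma_j\le|\theta_j|$, and add $\lambda\varepsilon^p=wa/16$.
\end{proof}

\subsection{Proofs of the minimax rates}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem \ref{thm:upper} with $\alpha=0$, since $\log(3NT)\le T\log(3N)$ and $1/(r+2)\le1/2$. For the lower bound, we treat the three terms separately.

\textbf{Step 1} (nominal risk). Let $f(y)=|y_1|$. Let $X_1=o$ with probability $\theta$ and $X_1=0$ otherwise, and let $X_t=0$ for $t>1$. Assumption \ref{assum:state} holds with a constant state, and $J=\theta/2+\varepsilon$. The minimax bound for a Bernoulli mean gives $\mathfrak R_N\ge cN^{-1/2}$.

\textbf{Step 2} (transition kernels). Use \eqref{eq:hardf} with $k=\max\{1,\lfloor d/6\rfloor\}\ge d/12$ and $a=\varepsilon\gamma_p^{-1/p}\in[\varepsilon,2\varepsilon]$. Set
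\[
w=1,\quad h_0=\min\{\varepsilon,(k\varepsilon^2/N)^{1/(r+2)}\},\quad b_0=\lceil1/h_0\rceil,\quad K=kb_0^r,\quad \vartheta=2^{-16}h_0/\varepsilon .
\]
Then $N\vartheta^2\le Nh_0^2/\varepsilon^2\le kh_0^{-r}\le K$.

Select $r$ of the $d(T-1)$ coordinates of $X_{1:T-1}$. Make them independent and uniform on $\{\frac12+\frac{i}{64b_0}:0\le i<b_0\}$, and set the other coordinates to $\frac12$. Let $S_t$ list the selected coordinates, with zeros for those not yet observed. The dictionary consists of this single state map.

Index $\theta\in[-\vartheta,\vartheta]^K$ as $\theta_j(s)$, where $j\in[k]$ and $s$ is a grid point. The grid spacing is at least $h_0/128$, so each $\theta_j$ is Lipschitz on the grid with constant $2^{-8}/\varepsilon$. Extend it to $[0,1]^r$ with the same constant and with values in $[-\vartheta,\vartheta]$. Given $S_{T-1}=s$, which determines $X_{T-1}$, draw $(j,\xi)$ with probability $(1+\xi\theta_j(s))/(2k)$ and set
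\[
X_T=o+16(X_{T-1}-o)+128a\,e_{j,\xi},
\]
clipped to the cube. No clipping occurs when $s$ is on the grid.

For two states $s,s'$, the laws of $(j,\xi)$ are at total variation distance at most $2^{-9}|s-s'|_\infty/\varepsilon$. A maximal coupling gives
\[
\E|X_T-X_T'|_\infty\le(16+256a\cdot2^{-9}/\varepsilon)|s-s'|_\infty\le17|s-s'|_\infty .
\]
Earlier observations are independent of the past. Hence Assumption \ref{assum:state} holds with $L=17$ and $\rho=1$.

Each path is a fixed function of one draw from $P_\theta$, and Lemma \ref{lem:value} gives $J=a(3+F(\theta))/32$. By Lemma \ref{lem:l1},
\[
\mathfrak R_N\ge\frac{c\,a\vartheta}{\log(3N)}\ge\frac{c}{\log(3N)}\min\{\varepsilon,(d\varepsilon^2/N)^{1/(r+2)}\}.
\]

\textbf{Step 3} (state map). Choose an absolute constant $C_1$ such that $\log|\Theta|\le C_1\log(3N)$ in Lemma \ref{lem:l1}. Put $K=\lfloor m/(C_1\log(3N))\rfloor$. If $K=0$, then \eqref{eq:step3} below follows from Step 1. Otherwise, use \eqref{eq:hardf} with $k=1$ and
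\[
(w,a)=(2^{10}\varepsilon,\,2^{-10})\ \text{ if }p=1,\qquad (w,a)=(1,\,\varepsilon\gamma_2^{-1/2})\ \text{ if }p=2.
\]
In both cases, $\varepsilon^p=w\gamma_pa^p$, $wa\ge\varepsilon$, and $\varepsilon^2/w\ge2^{-10}\varepsilon^p$. Let $\vartheta=\min\{1,\sqrt{K/(Nw)}\}$ and $0<\iota\le1/64$.

For $\theta\in\Theta^K$, generate a path from one draw of $P_\theta$. The outcome $*$ gives the constant path $o$. The outcome $(i,\xi)$ gives
\[
X_t=o\quad(t<T-1),\qquad X_{T-1}=o+\iota(i/K)\one,\qquad X_T=o+128a\,e_{1,\xi}.
\]
Let the first coordinate of $S_{T-1}$ be $1$ in the first case and $(1+\theta_i)/4$ in the second. All other state coordinates, at all times, are zero. Define the law of $X_T$ under $\kappa_{T-1}(s)$ by linear interpolation in $s_1$ between the point masses at $o+128ae_{1,-1}$, $o+128ae_{1,1}$, and $o$, placed at $s_1=0,\frac12,1$. The earlier kernels are constant in $s$. Assumption \ref{assum:state} then holds with $L=2$. The dictionary has one state map for each $\theta\in\Theta^K$, so $\log|\Phi|\le m$.

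Adding $16(X_{T-1}-o)$ to $X_T$ gives a process to which Lemma \ref{lem:value} applies. It has the same filtration as $X$ and lies within $16\iota$ of it. The two processes admit the same displacements in \eqref{eq:disp}, so
\[
|J(\varepsilon;\mu)-wa(3+F(\theta))/32|\le16\iota .
\]
Apply Lemma \ref{lem:l1} and let $\iota\downarrow0$. We obtain
\begin{equation}\label{eq:step3}
\mathfrak R_N\ge\frac{c}{\log^{3/2}(3N)}\min\{\varepsilon,(m\varepsilon^p/N)^{1/2}\}.
\end{equation}
Since $\min\{\varepsilon,x+y\}\le\min\{\varepsilon,x\}+\min\{\varepsilon,y\}$, the three steps give the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
A law in $\cV_L$ satisfies Assumption \ref{assum:state} with $r=d(T-1)$, $\rho=1+L$, and $S_t$ equal to $X_{1:t}$ padded with zeros for $t<T$. Theorem \ref{thm:upper} with $m=0$ gives the upper bound. The laws in Steps 1 and 2 above belong to $\cV_{17}$, which gives the lower bound.

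For the straddle, repeat Step 2 with $k=1$, $a=\varepsilon/\sqrt8$, and $X_T=X_{T-1}+a\xi\one$, again clipped off the grid. These laws belong to $\cV_2$, and \eqref{eq:straddle-value} replaces Lemma \ref{lem:value}.
\end{proof}

\section{Proofs of Section \ref{sec:est}}

If $12\delta>\varepsilon$, then $\hat\Delta=0$ and the bounds for $\hat\Delta$ follow from $0\le\Delta\le T\varepsilon$. We assume $12\delta\le\varepsilon$ from now on and put $\zeta=12\delta/\varepsilon$. Since $N/M\ge Nh^r=A\varepsilon^2/h^2\ge144A$, we have
\begin{equation}\label{eq:sizes}
N/4\le Mn\le N/2,\qquad n\ge36A,\qquad n\zeta^2\ge36A,\qquad 1/b\le2h.
\end{equation}
Write $\bar\E$ for the expectation over a new path and its keys, given the training paths and their keys.

\subsection{The learned displacements}

\begin{lemma}\label{lem:policy}
Suppose Assumption \ref{assum:state} holds, and let $\phi$ attain the minimum in \eqref{eq:alpha}. Define
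\[
D:=\max_{\lambda\in\cL}\big(\Psi(\lambda+3T^2\eta)-\bar\E\,\ell_{\lambda+\eta}(X,\hat U^{\phi,\lambda})\big)^+.
\]
There is an event $\cE$ with $\p(\cE)\ge1-T/N$ and $\E[1_\cE D]\le C\Lambda T^3(\delta+\alpha)$.
\end{lemma}

\begin{proof}
Every multiplier used in Steps 2--4 belongs to $\bar\cL=\{\eta,2\eta,\dots,4T^2N\eta\}$. Let $\cG_t$ be generated by the training paths and their keys up to time $t$. Given $\cG_t$, the pairs $(X^i_{t+1},S^i_{t+1})$ are independent, with laws $\kappa_t(S_t^i)$.

\textbf{Step 1} (true value functions). Put $Q_T^\lambda=\ell_\lambda$, $V_t^\lambda=\max_{u_t\in\bU}Q_t^\lambda$, and
\[
Q_t^\lambda(x_{1:t},s;u_{1:t})=\int V_{t+1}^\lambda\big((x_{1:t},x'),s';u_{1:t}\big)\,\kappa_t(s;dx',ds').
\]
These functions are defined for all pairs $(x_{1:t},s)$, whether or not $s$ is the state of $x_{1:t}$. The following properties hold by backward induction, with $u$ denoting the displacement argument.
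\begin{enumerate}
\item[(i)] $Q_t^\lambda$ and $V_t^\lambda$ are $2$-Lipschitz in $x_{1:t}$ for $\|\cdot\|_1$, and $2\Lambda$-Lipschitz in $s$. Indeed, the constant in $s$ is zero at time $T$, and at time $t$ it is at most $2L$ plus $\rho$ times the constant at time $t+1$.
\item[(ii)] After adding $\lambda\|u\|_p^p$, each of $Q_t^\lambda$, $V_t^\lambda$, and $\hat Q_t^\lambda$ is $1$-Lipschitz in $u$ for $\|\cdot\|_1$. Moreover, $0\le V_t^\lambda(\cdot\,;0)\le T$.
\item[(iii)] $Q_t^{\lambda+\eta}(\cdot\,;u)\le Q_t^\lambda(\cdot\,;u)-\eta\|u\|_p^p$.
\end{enumerate}
Rounding a displacement toward zero onto $\bU$ lowers $\ell_\lambda$ by at most $T/N$. For a causal $U$ with values in $\bU^T$, we have $\E Q_t^\lambda\le\E V_t^\lambda$ along $(X,S,U)$, and $\E V_t^\lambda=\E Q_{t-1}^\lambda$ for $t\ge2$. Therefore
\begin{equation}\label{eq:V1}
\E V_1^\lambda(X_1,S_1)\ge\Psi(\lambda)-T/N.
\end{equation}

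\textbf{Step 2} (one resampling step). A \emph{node} at time $t$ is a triple $\omega=(x_{1:t},s,z)$. We regard both families of value functions as functions of nodes: the true ones ignore $z$, and the empirical ones ignore $s$. For $t<T$, the children of $\omega$ are
\[
\omega^i=\big((x_{1:t},X_{t+1}^i),S_{t+1}^i,Z_{t+1}^i\big),\qquad i\in I_t(z).
\]
Let $\sP g(\omega)$ be the average of $g$ over the children, so that $\hat Q_t^\lambda=\sP\hat V_{t+1}^\lambda$. Define
\[
W_t^\lambda(\omega;u)=\frac1n\sum_{i\in I_t(z)}\big[V_{t+1}^\lambda(\omega^i;u)-Q_t^\lambda(x_{1:t},S_t^i;u)\big],\qquad \beta_t(\omega)=\frac1n\sum_{i\in I_t(z)}|S_t^i-s|_\infty .
\]
By (i), $|\sP V_{t+1}^\lambda-Q_t^\lambda-W_t^\lambda|\le2\Lambda\beta_t$.

Fix $\omega$ and condition on $\cG_t$. By (ii), $W_t^\lambda(\omega;u)-W_t^\lambda(\omega;0)$ is a centered average of $n$ independent variables with values in $[-\|u\|_1,\|u\|_1]$. Its absolute value is always at most $2T$. Let $\chi_t(\omega)$ be the indicator that this absolute value exceeds $\zeta\|u\|_1$ for some $u\in\bU^t$ and $\lambda\in\bar\cL$. We have $|\bU|^t\le e^A$ and $|\bar\cL|\le e^{2A}$. Hoeffding's inequality and \eqref{eq:sizes} give
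\begin{equation}\label{eq:bad}
\E[\chi_t(\omega)\,|\,\cG_t]\le2e^{3A-n\zeta^2/2}\le1/N.
\end{equation}
Since $|u_j|\le\varepsilon+\varepsilon^{1-p}|u_j|^p$, we also have $\zeta\|u\|_1\le12T\delta+\eta\|u\|_p^p$. Put $e_t=12T\delta+2T\chi_t+2\Lambda\beta_t$. Then
\[
\big|\sP V_{t+1}^\lambda(\cdot\,;u)-Q_t^\lambda(\cdot\,;u)-W_t^\lambda(\cdot\,;0)\big|\le\eta\|u\|_p^p+e_t.
\]
Property (iii) absorbs the first term on the right into the multiplier. For either choice of sign,
\begin{equation}\label{eq:onestep}
\pm\big(\sP V_{t+1}^\lambda(\cdot\,;u)-Q_t^{\lambda\mp\eta}(\cdot\,;u)\big)\le e_t\pm W_t^\lambda(\cdot\,;0).
\end{equation}
The right-hand side no longer depends on $u$.

\textbf{Step 3} (telescoping). For $\lambda$ with $\lambda\pm T\eta\in\bar\cL$, define
\[
B_t^{\pm,\lambda}=\sum_{j=t}^{T-1}\sP^{j-t}\Big(e_j\pm W_j^{\lambda\mp(T-j-1)\eta}(\cdot\,;0)\Big).
\]
We claim that $\pm(\hat Q_t^\lambda-Q_t^{\lambda\mp(T-t)\eta})\le B_t^{\pm,\lambda}$. This is trivial for $t=T$. If it holds at time $t+1$, it also holds for the maxima over $u_{t+1}$, because $B_{t+1}^{\pm,\lambda}$ does not depend on $u$. Applying $\sP$ and then \eqref{eq:onestep} proves it at time $t$. By (iii), it follows that
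\[
Q_t^{\lambda+T\eta}-B_t^{-,\lambda}\le\hat Q_t^\lambda\le Q_t^{\lambda-T\eta}+B_t^{+,\lambda}.
\]

Now fix $\lambda\in\cL$, and let $\Omega_t=(X_{1:t},S_t,Z_t)$ be the node of a new path. Since $\hat U_t$ maximizes $\hat Q_t^{\lambda_t}$,
\begin{equation}\label{eq:greedy}
Q_t^{\lambda_t-T\eta}(\Omega_t;\hat U_{1:t})\ge V_t^{\lambda_t+T\eta}(\Omega_t;\hat U_{1:t-1})-(B_t^{+,\lambda_t}+B_t^{-,\lambda_t})(\Omega_t).
\end{equation}
The multipliers satisfy $\lambda_t-T\eta=\lambda_{t+1}+T\eta$. For $t<T$, the left-hand side therefore has mean $\bar\E V_{t+1}^{\lambda_{t+1}+T\eta}(\Omega_{t+1};\hat U_{1:t})$, and \eqref{eq:greedy} telescopes under $\bar\E$. At the two ends, $\lambda_T-T\eta\ge\lambda+\eta$ and $\lambda_1+T\eta\le\lambda+3T^2\eta$. Define probability measures on nodes by $\nu_{t,j}g=\bar\E[\sP^{j-t}g(\Omega_t)]$. Using \eqref{eq:V1}, we obtain
\begin{equation}\label{eq:D}
D\le\frac TN+2\sum_{1\le t\le j<T}\Big(\nu_{t,j}e_j+\max_{\lambda\in\bar\cL}\big|\nu_{t,j}W_j^\lambda(\cdot\,;0)\big|\Big).
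\end{equation}

\textbf{Step 4} (averaging). For $t<T$, let $\cE_t\in\cG_t$ be the event that a new path receives each label at time $t$ with probability at most $4/M$. The law of the key has no atoms. We can thus fix $\lfloor M/2\rfloor$ consecutive intervals, starting from zero, of probability $2/M$ each. Any interval of probability greater than $4/M$ contains one of them. If $\cE_t$ fails, one of these fixed intervals holds at most $n$ training keys, although its expected count is $2n$. Chernoff's bound gives $\p(\cE_t^c)\le Me^{-n/4}\le1/N$. Set $\cE=\bigcap_{t<T}\cE_t$.

Fix $t\le j<T$. The measure $\nu_{t,j}$ follows a new path up to time $t$ and then moves $j-t$ times to a uniformly chosen child. It is $\cG_j$-measurable. If every label has probability at most $4/M$ before a move, then every training index is chosen with probability at most $4/(Mn)$. Each label at the next time belongs to exactly $n$ indices, so it again has probability at most $4/M$. On $\cE_t$, these bounds therefore hold up to time $j$.

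We first bound $\beta_j$. If two keys lie in an interval of length $l$, the snake order puts the corresponding values of $\phi_j$ within $(l+2)/b$ of each other. The lengths of the $M$ intervals sum to $M$. On $\cE_t$, the mean of this bound under $\nu_{t,j}$ is thus at most $(4/M)(3M/b)\le24h$. The state and label of a node come from one path, which is the new path if $j=t$ and the last chosen training path otherwise. We replace the state of that path, and each $S_j^i$ in $\beta_j$, by the respective values of $\phi_j$. Each replacement costs at most $4\alpha$ in expectation, because training paths carry weights at most $4/(Mn)$. Hence $\E[1_{\cE_t}\nu_{t,j}\beta_j]\le24h+8\alpha$. Together with \eqref{eq:bad}, this gives
\begin{equation}\label{eq:ebound}
\E[1_{\cE_t}\nu_{t,j}e_j]\le12T\delta+2T/N+2\Lambda(24h+8\alpha)\le C\Lambda T(\delta+\alpha).
\end{equation}

For the remaining term, write $\nu_{t,j}W_j^\lambda(\cdot\,;0)=\sum_{i\le Mn}(g_i-\E[g_i|\cG_j])$, where
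\[
g_i=\frac1n\int1_{\{z=Z_j^i\}}V_{j+1}^\lambda\big((x_{1:j},X_{j+1}^i),S_{j+1}^i;0\big)\,\nu_{t,j}(dx_{1:j},ds,dz).
\]
Given $\cG_j$, the $g_i$ are independent. On $\cE_t$, they lie in $[0,4T/(Mn)]$ by (ii). By Hoeffding's lemma, their centered sum is sub-Gaussian with variance proxy $4T^2/(Mn)\le16T^2/N$. The maximal inequality for sub-Gaussian variables yields
\begin{equation}\label{eq:Wbound}
\E\Big[1_{\cE_t}\max_{\lambda\in\bar\cL}\big|\nu_{t,j}W_j^\lambda(\cdot\,;0)\big|\Big]\le4T\sqrt{\frac{2\log(8T^2N)}{N}}\le CT\delta .
\end{equation}
Substituting \eqref{eq:ebound} and \eqref{eq:Wbound} into \eqref{eq:D} completes the proof.
\end{proof}

\subsection{Validation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\mu$ be arbitrary and fix $(\phi,\lambda)\in\Phi\times\cL$. By \eqref{eq:dp}, $\hat Q_t^{\lambda_t}+\lambda_t|u_t|^p$ is $1$-Lipschitz in $u_t$. Comparing $\hat U_t$ with $u_t=0$ gives $\lambda_t|\hat U_t|^p\le|\hat U_t|$. Hence $|\ell_\lambda(X,\hat U)|\le2\|\hat U\|_1$. Moreover, $|\hat U_t|\le\min\{1,1/\eta\}$: for $p=2$ this follows from $\lambda_t\ge\eta$, and for $p=1$ from $\eta\le1$. Therefore
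\[
|\ell_\lambda(X,\hat U)|\le2T/\eta,\qquad \bar\E\,\ell_\lambda(X,\hat U)^2\le4T\,\bar\E\|\hat U\|_p^p .
\]

There are $N'\ge N/2$ validation paths. Put $\tau=m+\log(2TN^2)$, so that $\varepsilon^p\tau\le2N\delta^2$. Apply Bernstein's inequality given the training data, and take a union bound over $\Phi\times\cL$. With probability at least $1-1/N$, every pair satisfies
\begin{align*}
\big|\hat\Psi(\phi,\lambda)-\bar\E\,\ell_\lambda(X,\hat U)\big|
&\le\sqrt{\frac{8T\tau\,\bar\E\|\hat U\|_p^p}{N'}}+\frac{8T\tau}{3\eta N'}\\
&\le\eta\,\bar\E\|\hat U\|_p^p+\frac{10T\tau}{\eta N}\ \le\ \eta\,\bar\E\|\hat U\|_p^p+2T\delta .
\end{align*}
Given the training data, $\hat U$ is causal. On this event, we thus have
\begin{equation}\label{eq:valid}
\bar\E\,\ell_{\lambda+\eta}(X,\hat U^{\phi,\lambda})-2T\delta\le\hat\Psi(\phi,\lambda)\le\Psi(\lambda-\eta)+2T\delta .
\end{equation}

By Lemma \ref{lem:dual}, $\lambda^*/\eta\le T\varepsilon/(12\delta)\le T\sqrt N/12\le TN-2$. So $\cL$ contains some $\lambda\in[\lambda^*+\eta,\lambda^*+2\eta]$. Since $\Psi$ is nonincreasing and $\eta\varepsilon^p=12\delta$, the second inequality in \eqref{eq:valid} gives
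\[
\hat\Delta\le\Delta+24\delta+2T\delta\le\Delta+14T\delta .
\]
This proves the first statement.

Now suppose Assumption \ref{assum:state} holds. Use the first inequality in \eqref{eq:valid} with the state map of Lemma \ref{lem:policy}. For every $\lambda\in\cL$, Lemma \ref{lem:dual} gives
\[
\lambda\varepsilon^p+\max_\phi\hat\Psi(\phi,\lambda)\ge\lambda\varepsilon^p+\Psi(\lambda+3T^2\eta)-D-2T\delta\ge\Delta-36T^2\delta-D-2T\delta .
\]
Projection onto $[0,T\varepsilon]$ does not increase the error. The event that \eqref{eq:valid} or $\cE$ fails has probability at most $(T+1)/N$, and $|\hat\Delta-\Delta|\le T\varepsilon$ always holds. The bound for $\hat\Delta$ now follows from Lemma \ref{lem:policy}. Finally, $f$ has oscillation at most $T$, so the expected error of its sample mean is at most $T/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
The first part of Theorem \ref{thm:upper} gives $\p(\tilde\Delta>\Delta)\le N^{-1/2}$. Hence $\E(\tilde\Delta-\Delta)^+\le T/\sqrt N\le T\delta_k$. In the other direction, $(\Delta-\tilde\Delta)^+\le|\hat\Delta_k-\Delta|+14T\delta_k$ for every $k$. Apply the second part of the theorem.
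\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rnn}]
Along any path, the states computed with weights $w$ and $w'$ differ at time $t<T$ by at most $(B+\dots+B^t)|w-w'|_\infty\le B^T|w-w'|_\infty$. Take the state maps indexed by a $1/(NB^T)$-net of $[-1,1]^P$. Then $\alpha\le1/N\le\delta$, and we can use $m=P\log(3NB^T)$ in Theorem \ref{thm:upper}.
\end{proof}

\end{document}
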